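# How Far Can Pseudo-Labels Be Undersmoothed? A Sharp Threshold for Kernel GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a kernel generalized linear model (GLM) can be tuned on pseudo-labels from an undersmoothed imputation model. We determine how much undersmoothing this procedure tolerates, for periodic Sobolev kernels of order $s>d/2$ in dimension $d$ and smooth covariate densities. If the imputer has leverage $h$, the nonlinear link creates biases of order $h$. We show that they cancel, and we compute the surviving term of order $h^2$ with its constant. The selected model has excess risk $O(n^{-2s/(2s+d)}+h^4)$, and the second term is attained whenever that constant is nonzero and the link is nonlinear. Consequently, the recommended imputation penalty $1/n$ is rate-optimal for logistic and Poisson regression **if and only if $s/d\ge 1/\sqrt3$**. For the Laplace kernel this means $d\le 6$. In higher dimensions the risk can be of order $n^{-4/(d+1)}$, even without any shift. A larger penalty only moves the failure to another target, whereas a least-squares imputer removes it.

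**Keywords:** Covariate shift, kernel GLMs, pseudo-labeling, undersmoothing, higher-order bias.

## 1 Introduction

Choosing a regularization parameter normally requires validation labels. Under covariate shift, labels from the target population are often unavailable. Wang (2023) proposed to replace them by the predictions of a second model, the imputer, fitted on held-out source data. Validation averages out the noise of these pseudo-labels but not their bias, so the imputer is given a very small penalty, of order $1/n$. Weill and Wang (2026) extended the guarantee from least squares to kernel GLMs whose eigenvalues decay at least as fast as $j^{-2}$. In their ablation study the final risk is flat at the small-penalty end, and they recommend the smallest penalty on the grid.

We ask whether the imputer can be undersmoothed *too much*. With the square loss, lowering the penalty can only lower the bias bound. With a nonlinear link, the imputer's variance is partly converted into bias. Existing theory does not determine the size of this effect, or whether it ever changes the rate of the selected model.

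**Contributions.** We answer the question on the Sobolev scale. Write $\alpha=s/d$, so that the eigenvalues decay as $j^{-2\alpha}$.

- **Bias of the pseudo-labels.** We find the leading nonlinear bias for every $\alpha>1/2$ (Theorem 2). It is quadratic in the leverage, and its sign reverses between $\alpha=1$ and $\alpha=2$.
- **Risk of the selected model.** We prove matching upper and lower bounds for the actual ridge path (Theorem 1). They give the smallest safe penalty, $n^{-\alpha(3\alpha+2)/(2\alpha+1)}$, and the threshold $1/\sqrt3$ (Corollary 1).
- **Methodology.** Below the threshold, changing the exponent of the penalty does not restore adaptivity (Proposition 2). Changing the imputer's loss does (Proposition 3).

**Related Work.** The closest results are those of Wang (2023) and Weill and Wang (2026). The latter bound the cost of nonlinearity by the fourth power of the imputer's uniform error, which is $h^2$ up to logarithms in our notation. Section 5.4 gives a detailed comparison. Ma, Pathak and Wainwright (2023) established minimax rates for kernel regression under covariate shift.

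Penalized likelihood and related kernel estimators have been analyzed through linearization by Cox and O'Sullivan (1990), Shang and Cheng (2013) and Kalogridis (2026), among others. The term we need is of fourth order in the noise, so a linearization does not identify it.

Biases that are *linear* in the leverage are well known. They occur in parametric GLMs (Cordeiro and McCullagh, 1991), in the calibration of logistic regression (Bai et al., 2021), and in nonlinear functionals of undersmoothed kernel estimators (Cattaneo, Crump and Jansson, 2013). The recent preprint arXiv:2612.28523 removes such a term by an explicit correction. In our problem it cancels without correction.

Our proofs adapt two classical tools: equivalent kernels for splines (Silverman, 1984; Nychka, 1995) and leave-one-out expansions (Pregibon, 1981; El Karoui et al., 2013).

**Notations.** Positive constants $c,C$ do not depend on $n$, and $\widetilde O$ allows a power of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L^2(Q)$. Points of the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, including differences of points, are represented in $[-1/2,1/2)^d$.

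## 2 Problem setup

### 2.1 Generalized linear models under covariate shift

Source and target covariates take values in $\mathbb T$, with laws $P$ and $Q$. In both domains, the response at $x$ has density
$$\exp\{yf^*(x)-a(f^*(x))\}$$
with respect to a fixed measure. Logistic regression has $a(t)=\log(1+e^t)$ and Poisson regression has $a(t)=e^t$. Set
$$\mu=a'(f^*),\qquad v=a''(f^*),\qquad \gamma=a'''(f^*).$$
The target excess risk is
$$\mathcal R(f)=\int\{a(f)-a(f^*)-\mu\,(f-f^*)\}\,dQ .$$

Fix a real number $s>d/2$ and put $\alpha=s/d$. Let $A$ be the Fourier multiplier $A_k=(1+|2\pi k|^2)^s$. Our reproducing kernel Hilbert space is $\mathcal F=H^s(\mathbb T)$, with $\|f\|_{\mathcal F}^2=\sum_{k\in\mathbb Z^d}A_k|f_k|^2$. Its kernel is the periodized Matérn kernel.

**Example 1 (Laplace kernel).** For $s=(d+1)/2$, the kernel is a constant multiple of $\sum_{j\in\mathbb Z^d}e^{-|x-x'+j|}$.

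### 2.2 Ridge regularization for kernel GLMs

Given $n$ source observations, define
$$\hat f_\lambda=\arg\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\{a(f(x_i))-y_if(x_i)\}+\frac\lambda2\|f\|_{\mathcal F}^2. \tag{1}$$
The bandwidth, the leverage and the classical minimax rate are
$$\ell_\lambda=\lambda^{1/(2s)},\qquad h_\lambda=\frac1{n\ell_\lambda^d}=\frac{\lambda^{-1/(2\alpha)}}n,\qquad r_n=n^{-2\alpha/(2\alpha+1)}.$$
Note that $h_\lambda=\lambda$ at $\lambda=r_n$.

We call a penalty *admissible* if $n^{-2\alpha+\tau}\le\lambda\le n^{-\tau}$, where $\tau>0$ is fixed and arbitrarily small. Then $\ell_\lambda$ and $h_\lambda$ tend to zero polynomially. The excluded endpoint $n^{-2\alpha}$ corresponds to a bounded number of observations per bandwidth.

## 3 Methodology

We study the procedure of Weill and Wang (2026), with two source batches of size $n$.

**Algorithm 1 (Pseudo-labeling).** The inputs are independent labeled source batches $\mathcal D_1,\mathcal D_2$, an independent sample of $n_0\ge n$ target covariates $x_{0j}$, a grid $\Lambda$ and an imputation penalty $\tilde\lambda$.

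1. For each $\lambda\in\Lambda$, compute the candidate $\hat f_\lambda$ by (1) on $\mathcal D_1$.
2. Compute $\tilde f$ by (1) on $\mathcal D_2$ with penalty $\tilde\lambda$, and put $\tilde y=a'(\tilde f)$.
3. Return a candidate $\hat f$ minimizing $\sum_j\{a(\hat f_\lambda(x_{0j}))-\tilde y(x_{0j})\hat f_\lambda(x_{0j})\}$.

The recommended penalty is $\tilde\lambda\asymp1/n$, up to logarithms. Its appeal is that it requires no knowledge of the shift.

## 4 Theoretical guarantees and their limits

### 4.1 Assumptions

**Assumption 1 (Model).** The function $a$ is finite on $\mathbb R$, $a''>0$, and $\|f^*\|_{\mathcal F}\le R$.

It follows that $a$ is smooth. The noise $\varepsilon=y-\mu(x)$ has conditional variance $v(x)$ and is uniformly sub-exponential.

**Assumption 2 (Smooth shift).** The laws $P,Q$ have fixed $C^\infty$ densities $p>0$ and $q\ge0$.

**Assumption 3 (Grid).** For a constant $C_0\ge1$, we have $\Lambda=\{2^j\lambda_1:j\ge0\}\cap(0,C_0]$ with $n^{-2\alpha+\tau}\le\lambda_1\le C_0/n$.

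### 4.2 Main results

Define
$$\mathcal G(u)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{e^{iu\cdot\xi}}{1+|\xi|^{2s}}\,d\xi,\qquad
c_{s,d}=\Big(\frac12-\frac1{3\alpha}\Big)\int_{\mathbb R^d}\mathcal G^3-\Big(\frac12-\frac1{2\alpha}\Big)\mathcal G(0)^2 .$$
The *bias profile* of the pseudo-labels is
$$\beta=-c_{s,d}\,\gamma\,v^{1/\alpha-1}p^{1/\alpha-2}. \tag{2}$$
For smooth $f^*$, increasing $\lambda$ moves the candidates in the direction $-Af^*/(pv)$. The alignment of this direction with the bias is
$$J=-\big\langle Af^*/(pv),\,\beta\big\rangle_Q .$$

**Theorem 1 (Excess risk).** *Let Assumptions 1–3 hold. Let $\tilde\lambda\le r_n$ be admissible and put $h=h_{\tilde\lambda}$.*

*(a) With probability tending to one, uniformly over $\|f^*\|_{\mathcal F}\le R$,*
$$\min_{\lambda\in\Lambda}\mathcal R(\hat f_\lambda)\le Cr_n\qquad\text{and}\qquad\mathcal R(\hat f)\le C(r_n+h^4).$$

*(b) Fix $f^*\in C^\infty(\mathbb T)$ with $J>0$. If $h^4/r_n\to\infty$, then $\mathcal R(\hat f)\ge ch^4$ with probability tending to one.*

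The proof is in Appendix B.1. The next result shows that the condition $J>0$ is easily met.

**Proposition 1 (Sign of the constant, and hard instances).**

*(a) We have $c_{s,d}>0$ for $\alpha\le1$ and $c_{s,d}<0$ for $\alpha\ge2$. For each $d$, it vanishes for only finitely many $s$.*

*(b) Suppose $c_{s,d}\ne0$ and $a'''\not\equiv0$. For every $p$ in Assumption 2, there are smooth $q$ and $f^*$ with $J>0$.*

*(c) For logistic and Poisson regression with $\alpha<1$, every pair $(p,q)$ in Assumption 2 admits a smooth $f^*$ with $J>0$. This includes $p=q$.*

Call $\tilde\lambda$ *rate-optimal* if, for every $R$ and every pair in Assumption 2, $\mathcal R(\hat f)=O_{\mathbb P}(r_n)$ uniformly over $\|f^*\|_{\mathcal F}\le R$.

**Corollary 1 (Sharp thresholds).** *Let Assumptions 1 and 3 hold, with $a'''\not\equiv0$.*

*(a) Suppose $c_{s,d}\ne0$ and $\frac{2\alpha}{2\alpha+1}\le\kappa<2\alpha$. Then $\tilde\lambda=n^{-\kappa}$ is rate-optimal if and only if*
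$$\kappa\le\frac{\alpha(3\alpha+2)}{2\alpha+1}.$$

*(b) For any fixed $k\ge0$, the penalty $\tilde\lambda\asymp n^{-1}\log^kn$ is rate-optimal if and only if $\alpha\ge1/\sqrt3$.*

**Remark 1 (Laplace kernel).** In Example 1 with $\tilde\lambda\asymp1/n$, we have $r_n=n^{-(d+1)/(2d+1)}$ and $h^4\asymp n^{-4/(d+1)}$. The second is larger exactly when $d\ge7$. In every dimension the grid contains a model with risk $o(n^{-1/2})$, yet the worst-case exponent of the selected model tends to zero as $d$ grows.

**Remark 2 (First-order Sobolev kernel).** For $s=d=1$, we have $\mathcal G(u)=e^{-|u|}/2$ and $c_{1,1}=1/72$. All penalties from $n^{-5/3}$ to $n^{-2/3}$ are rate-optimal. This wide window and small constant are consistent with the flat ablation curve that Weill and Wang report for the non-periodic version of this kernel.

For $\alpha<1/\sqrt3$, Corollary 1(a) suggests a penalty larger than $1/n$. That choice sacrifices adaptivity to other targets. Following Wang (2023), define
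$$n_{\rm eff}=\sup\{t\le n:\ t\|f\|_Q^2\le n\|f\|_P^2+\|f\|_{\mathcal F}^2\ \text{ for all }f\in\mathcal F\}.$$

**Proposition 2 (No single exponent adapts).** *Consider logistic or Poisson regression with $\alpha<1/\sqrt3$, uniform $P$ and a grid as in Assumption 3. For each $\kappa\in(0,2\alpha)$, there are $Q\in\{P,\delta_0\}$, a bounded sequence of functions $f^*\in\mathcal F$ and $c>0$ such that $\tilde\lambda=n^{-\kappa}$ gives*
$$\mathcal R(\hat f)\ge n^{c}\Big\{\min_{\lambda\in\Lambda}\mathcal R(\hat f_\lambda)+\frac1{n_{\rm eff}}\Big\}$$
*with probability tending to one.*

There is a simple remedy. Since $\mathcal F$ is closed under smooth composition, the mean $\mu$ also belongs to $\mathcal F$, and it can be imputed without the link.

**Proposition 3 (Least-squares imputation).** *Let Assumptions 1 and 3 hold, let $P$ be as in Assumption 2, and let $Q$ be arbitrary. Replace Step 2 by*
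$$\tilde y=\arg\min_{f\in\mathcal F}\ \sum_{(x,y)\in\mathcal D_2}(f(x)-y)^2+\|f\|_{\mathcal F}^2 .$$
*For every $\alpha>1/2$, with probability tending to one,*
$$\mathcal R(\hat f)\le2\min_{\lambda\in\Lambda}\mathcal R(\hat f_\lambda)+\widetilde O(1/n_{\rm eff}).$$

Once the candidates are known to be bounded, this last result follows from Wang's bias–variance argument.

## 5 Proof sketch and key intermediate results

### 5.1 The bias of the pseudo-labels

**Theorem 2 (Bias expansion).** *Let Assumptions 1–2 hold, let $\tilde\lambda$ be admissible and put $h=h_{\tilde\lambda}$. Then $\tilde y-\mu=b+\zeta+\rho$, where $b$ is deterministic and the following hold uniformly over deterministic $g\in\mathcal F$.*

*(a) We have $\|b\|_\infty=o(h)$ and*
$$|\langle g,\,b-h^2\beta\rangle_Q|\le o(h^2)\|g\|_Q+\widetilde O\big(h\tilde\lambda^{1/2}\big)\|g\|_{\mathcal F}.$$

*(b) We have $\mathbb E\zeta=0$ and $\mathbb E\langle g,\zeta\rangle_Q^2\le\widetilde O(1/n)\|g\|_Q^2$.*

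*(c) With overwhelming probability, $\|\rho\|_Q\le C\tilde\lambda^{1/2}$.*

The three terms are the nonlinear bias, the noise and the regularization bias. The proof is in Appendix D. For logistic regression, $\beta$ has the sign of $c_{s,d}f^*$. The nonlinear bias therefore pushes probabilities away from $1/2$ when $\alpha\le1$, and toward $1/2$ when $\alpha\ge2$.

The cancellation comes from the score equation. Apart from the penalty, that equation makes the fitted means unbiased *at the training points*, when averaged against a smooth function. The bias at a fresh point $x$ is then the negative of the expected change in the fit when $x$ joins the sample. This change equals
$$\frac{H}{1+H}\times(\text{prediction residual at }x),$$
where $H\asymp h$ is a leverage. The residual has mean $o(h)$, so the leading term is its covariance with $H$, which has order $h^2$.

### 5.2 Analysis of the candidates

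Write $g_\lambda=\hat f_\lambda-f^*$.

**Lemma 1 (Ridge path).** *Under Assumptions 1–3, with probability tending to one, every $\lambda\in\Lambda$ satisfies*
$$\|g_\lambda\|_\infty\le C,\qquad\|g_\lambda\|_{\mathcal F}^2\le C(1+h_\lambda/\lambda),\qquad h_\lambda\le C(\|g_\lambda\|_Q^2+r_n).$$
*If $\lambda\le n^{-1/4}$, then also $\|g_\lambda\|_Q^2\le C(h_\lambda+\lambda)$. The first bound requires no assumption on $Q$.*

The proof is in Appendix C. The third bound says that a candidate with high leverage also has high risk. This lets us absorb the term involving $\|g\|_{\mathcal F}$ in Theorem 2(a).

### 5.3 Putting things together

Up to errors compatible with the minimax rate, Algorithm 1 minimizes
$$\mathcal R(\hat f_\lambda)-h^2\langle g_\lambda,\beta\rangle_Q .$$
Completing the square gives the overhead $h^4$. For smooth $f^*$ and $\lambda\asymp h^2$, this criterion is approximately $V\lambda^2/2-J\lambda h^2$ for some $V>0$. When $J>0$, an oversmoothed candidate imitates the bias of the pseudo-labels, and it scores better than every rate-optimal candidate.

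### 5.4 Comparison with Weill and Wang (2026)

Their guarantee is non-asymptotic and allows general shifts. Theorem 1 is asymptotic and concerns fixed smooth shifts, but it reaches rough kernels and has a matching lower bound.

| | Weill and Wang (2026) | This paper |
|---|---|---|
| Kernel | Bounded eigenfunctions, $\alpha\ge1$ | Periodic Sobolev, $\alpha>1/2$ |
| Imputation penalty | $1/n$ up to logarithms | $n^{-2\alpha+\tau}$ to $r_n$ |
| Cost of nonlinearity | $\widetilde O(h^2)$ | $O(h^4)$, attained |
| Validity of $\tilde\lambda\approx1/n$ | $\alpha\ge1$ suffices | Exactly $\alpha\ge1/\sqrt3$ |

An overhead of $h^2$ would give optimality only for $\alpha\ge1/\sqrt2$. The cancellation in Theorem 2 is needed to reach the true threshold.

## 6 Conclusion

A nonlinear link limits how far an imputer can be undersmoothed. On the periodic Sobolev scale with a smooth shift, we located this limit and showed that the usual penalty crosses it exactly when $s/d<1/\sqrt3$. For such kernels, least-squares imputation is preferable even when the candidates are logistic or Poisson models. Our analysis does not cover domains with boundary, densities that vary on the scale of the bandwidth, or penalties of order $n^{-2\alpha}$ and below. At the finitely many zeros of $c_{s,d}$, all of which have $1<\alpha<2$, we obtain only the upper bound.

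# Appendices

## A Preliminaries

### A.1 Notations

Consider one source batch, with design $X=(x_1,\dots,x_n)$ and empirical covariate law $P_n$. For an admissible $\lambda$, abbreviate $\ell=\ell_\lambda$ and $h=h_\lambda$. Put $W=pv$.

For a positive weight $\omega$, let $G_\omega$ be the reproducing kernel of $\mathcal F$ under the inner product $\lambda\langle f,g\rangle_{\mathcal F}+\int\omega fg\,dP_n$. For $\omega=v$, denote the kernel by $G$ and the norm by $\|\cdot\|_n$. For a vector $\phi$, or a function evaluated on the design, set
$$T\phi(x)=\frac1n\sum_iG(x,x_i)\phi_i .$$
The noise term, the regularization bias and the nonlinear remainder are
$$Z=T\varepsilon,\qquad B(x)=\lambda\langle f^*,G(x,\cdot)\rangle_{\mathcal F},\qquad N(u)=a'(f^*+u)-\mu-vu .$$
The conditional covariance of $Z$ is
$$S(x,x')=\frac1n\int G(x,z)G(x',z)v(z)\,P_n(dz).$$

The *centered fit* $\bar f$ is defined by (1) with penalty $\frac\lambda2\|f-f^*\|_{\mathcal F}^2$. It is only a proof device. Write $\Delta=\bar f-f^*$.

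Partition $\mathbb T$ into cubes $I$ of side $1/\lceil\ell^{-1}\log n\rceil$. Call the design *regular* if $|P_n(I)-P(I)|\le P(I)/\log n$ for every cube. Since $nP(I)\ge n^c$, Chernoff's inequality shows that the design is regular w.o.p.

### A.2 Useful observations

We use three standard facts about $H^s(\mathbb T)$ with $s>d/2$ (Runst and Sickel, 1996). It embeds in a Hölder space. Multiplication by a smooth function is bounded on it. Composition with a smooth function maps bounded sets to bounded sets.

In particular, $v,\gamma,W$ are uniformly bounded and equicontinuous, and $v,W\ge c$. Taylor's formula gives $\mathcal R(f)\asymp\|f-f^*\|_Q^2$ whenever $\|f\|_\infty\le C$.

*The envelope.* Let $\Theta(z)=\ell^{-d}(1+|z|/\ell)^{-d-1/2}$. If $\nu$ is Lebesgue measure, or $P_n$ on a regular design, then for $M\ge0$,
$$\int_{|x-z|\ge M\ell}\Theta(x-z)\,\nu(dz)\le\frac{C}{\sqrt{1+M}},\qquad\int\Theta(x-z)\Theta(z-x')\,\nu(dz)\le C\Theta(x-x'). \tag{3}$$
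The first bound follows by integration, since $\Theta$ varies by a bounded factor on each cube. For the second, one of $|x-z|$ and $|z-x'|$ is at least $|x-x'|/2$.

*Negligible events.* For every design, $\lambda\|G(x,\cdot)\|_{\mathcal F}^2\le G(x,x)\le C\|G(x,\cdot)\|_{\mathcal F}$. Testing the score equation of $\bar f$ against $\Delta$ gives $\lambda\|\Delta\|_{\mathcal F}^2\le n^{-1}\sum_i\varepsilon_i\Delta(x_i)$. Hence
$$\|Z\|_{\mathcal F}+\|\Delta\|_{\mathcal F}\le\frac{C}{n\lambda}\sum_i|\varepsilon_i|. \tag{4}$$
All variables whose expectations we take below therefore have second moments bounded by a power of $n$. By Cauchy–Schwarz, we may take expectations in relations that hold w.o.p., at a cost $O(n^{-k})$ for any $k$.

*Scaling.* Let $\mathcal G_w$ be the inverse Fourier transform of $(w+|\xi|^{2s})^{-1}$, and put $\mathcal C_w=w\,\mathcal G_w*\mathcal G_w=-w\,\partial_w\mathcal G_w$. From $\mathcal G_w(u)=w^{1/(2\alpha)-1}\mathcal G(w^{1/(2s)}u)$ we get
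$$\int\mathcal G_w=\frac1w,\qquad\mathcal G_w(0)^2=w^{1/\alpha-2}\mathcal G(0)^2,\qquad\int\mathcal G_w^3=w^{1/\alpha-3}\int\mathcal G^3. \tag{5}$$
Differentiating in $w$ gives
$$\mathcal C_w(0)=\Big(1-\frac1{2\alpha}\Big)\mathcal G_w(0),\qquad\int\mathcal G_w^2\,\mathcal C_w=\Big(1-\frac1{3\alpha}\Big)\int\mathcal G_w^3. \tag{6}$$

### A.3 Proof structure

Appendix B deduces the main results from Theorem 2 and the estimator bounds of Appendix C. Appendix D proves Theorem 2. All three use the deterministic kernel estimates of Appendix E. Error terms are uniform over points of $\mathbb T$, admissible penalties and $\|f^*\|_{\mathcal F}\le R$, except where $f^*$ is explicitly fixed. We decrease $\tau$ when necessary.

## B Proofs of the main results

### B.1 Proof of Theorem 1

Here $h=h_{\tilde\lambda}$. The algorithm minimizes
$$\widehat{\mathcal R}_\lambda=\frac1{n_0}\sum_j\big[a(\hat f_\lambda)-a(f^*)-\tilde y\,g_\lambda\big](x_{0j}).$$
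Work on the event of Lemma 1 and the event $\|\tilde y\|_\infty\le C$, which holds w.o.p. by Lemma C.1. Given the source data, each summand has mean $\mathcal R(\hat f_\lambda)-\langle g_\lambda,\tilde y-\mu\rangle_Q$ and variance at most $C\|g_\lambda\|_Q^2$.

The candidates are independent of $\zeta$, and $|\Lambda|=O(\log n)$. Theorem 2(b,c), Chebyshev's inequality and a union bound give, with probability tending to one,
$$\big|\widehat{\mathcal R}_\lambda-\mathcal R(\hat f_\lambda)+\langle g_\lambda,b\rangle_Q\big|\le C\sqrt{r_n}\,\|g_\lambda\|_Q\quad\text{for all }\lambda\in\Lambda. \tag{7}$$

We next replace $b$ by $h^2\beta$. If $\lambda\le\tilde\lambda$, then $h\le h_\lambda$, and so $|\langle g_\lambda,b-h^2\beta\rangle_Q|=o(h)=o(h_\lambda)$.

Suppose instead that $\lambda>\tilde\lambda$. The map $\lambda\mapsto\lambda h_\lambda$ is increasing, so $\tilde\lambda h\le\min(r_n^2,\lambda h_\lambda)$. By Lemma 1,
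$$\widetilde O(h\tilde\lambda^{1/2})\|g_\lambda\|_{\mathcal F}\le\widetilde O(\sqrt h)\sqrt{\tilde\lambda h}\,\big(1+\sqrt{h_\lambda/\lambda}\big)=o(r_n+h_\lambda),$$
and we apply Theorem 2(a).

In both cases, use $h_\lambda\le C(\|g_\lambda\|_Q^2+r_n)$ to obtain
$$\big|\widehat{\mathcal R}_\lambda-\mathcal R(\hat f_\lambda)+h^2\langle g_\lambda,\beta\rangle_Q\big|\le C\sqrt{r_n}\,\|g_\lambda\|_Q+o(1)\big(\|g_\lambda\|_Q^2+h^4+r_n\big). \tag{8}$$

*Part (a).* By (8) and Young's inequality, $|\widehat{\mathcal R}_\lambda-\mathcal R(\hat f_\lambda)|\le\frac13\mathcal R(\hat f_\lambda)+C(r_n+h^4)$. Therefore
$$\mathcal R(\hat f)\le2\min_\lambda\mathcal R(\hat f_\lambda)+C(r_n+h^4).$$
A grid point $\lambda\asymp r_n$ has risk $O(r_n)$ by Lemma 1.

*Part (b).* The right side of (8) is now $o(1)(\|g_\lambda\|_Q^2+h^4)$. Put $\psi=Af^*/W$ and $V=\int v\psi^2\,dQ$. We have $V>0$ because $J>0$. Choose a grid point $\lambda\in[\lambda^*/2,\lambda^*]$, where $\lambda^*=h^2J/V$.

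This penalty is admissible and $\lambda\gg\sqrt{r_n}$. Thus $h_\lambda\le r_n^{1+1/(4\alpha)}$, and Lemma C.1(a) gives $\|Z\|_\infty=o(\lambda)$ for this candidate. By Lemma E.3 and (5),
$$B(x)=\lambda\int G(x,z)Af^*(z)\,dz=\lambda\psi(x)+o(\lambda).$$
Lemma C.1(c) then gives $g_\lambda=-\lambda\psi+o(\lambda)$ uniformly. Hence
$$\widehat{\mathcal R}_\lambda=\tfrac12V\lambda^2-J\lambda h^2+o(h^4)\le-\frac{3J^2}{8V}h^4+o(h^4).$$

By (8), the criterion of the selected model is at least $-h^2\|\beta\|_Q\|\hat f-f^*\|_Q-o(h^4)$. It is also at most $\widehat{\mathcal R}_\lambda$. It follows that $\|\hat f-f^*\|_Q\ge ch^2$. ∎

### B.2 Proofs of Proposition 1 and Corollary 1

*Proposition 1(a).* Let $\sigma_s(\xi)=(1+|\xi|^{2s})^{-1}$. Since $\sigma_s>0$, we have $\mathcal G(u)<\mathcal G(0)$ for $u\ne0$, and
$$\int\mathcal G^3=(2\pi)^{-2d}\iint\sigma_s(\xi)\sigma_s(\xi')\sigma_s(\xi+\xi')\,d\xi\,d\xi'>0 .$$
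By (6), $\int\mathcal G^3<\mathcal G(0)\int\mathcal G^2=(1-\frac1{2\alpha})\mathcal G(0)^2$. The constant $c_{s,d}$ is affine in $\int\mathcal G^3$. Inserting the two endpoints shows that $c_{s,d}/\mathcal G(0)^2$ is a convex combination, with positive weights, of
$$\frac{1-\alpha}{2\alpha}\qquad\text{and}\qquad\frac{2-\alpha}{12\alpha^2}.$$
This proves both sign claims.

On $\operatorname{Re}s>d/2$, the function $\sigma_s(\xi)$ is holomorphic in $s$. It is dominated, locally uniformly in $s$, by a bounded integrable function of $\xi$. Thus $c_{s,d}$ is analytic in $s$, and it has finitely many zeros in $[d,2d]$.

*Proposition 1(b,c).* Put $\chi=c_{s,d}\,a'''(a'')^{1/\alpha-2}$ and $\varphi=p^{1/\alpha-3}q$. Then $J=\int(Af^*)\,\chi(f^*)\,\varphi$. Writing $x^{(1)}$ for the first coordinate, take
$$f^*=\theta+t\cos(2\pi kx^{(1)}),\qquad\text{so that}\qquad Af^*=\theta+t(1+4\pi^2k^2)^s\cos(2\pi kx^{(1)}).$$

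For (b), choose $\theta$ and $t>0$ so that $\chi$ has no zero on $[\theta-t,\theta+t]$. For large $k$, the function $Af^*$ takes both signs. Support $q$ in the nonempty open set where $(Af^*)\chi(f^*)>0$.

For (c), we first check that $\chi$ is strictly increasing on some interval $[\theta-t,\theta+t]$. For Poisson regression, $\chi(\theta)=c_{s,d}e^{(1/\alpha-1)\theta}$. For logistic regression, $\chi=c_{s,d}(1-2a')(a'')^{1/\alpha-1}$ is negative on $(0,\infty)$ and tends to zero. So such an interval exists in both cases. By periodic averaging, as $k\to\infty$,
$$\frac{J}{t(1+4\pi^2k^2)^s}\longrightarrow\Big(\int\varphi\Big)\int_0^1\cos(2\pi u)\,\chi(\theta+t\cos2\pi u)\,du>0 .$$

*Corollary 1.* For $\tilde\lambda=n^{-\kappa}$, we have $h^4=n^{2\kappa/\alpha-4}$. This is at most $r_n$ exactly when $\kappa\le\alpha(3\alpha+2)/(2\alpha+1)$. At $\kappa=1$ the condition reads $3\alpha^2\ge1$. A factor $\log^kn$ in $\tilde\lambda$ decreases $h$, and only by a power of $\log n$. The claims follow from Theorem 1 and Proposition 1(a,b). ∎

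### B.3 Proof of Proposition 2

For $\kappa\ge1$, take $Q=P$, so that $n_{\rm eff}=n$. The ratio $h^4/r_n$ grows polynomially. Theorem 1 and Proposition 1(c) give the claim.

For $\kappa<1$, take $Q=\delta_0$. Then $1/n_{\rm eff}=\sum_k(n+A_k)^{-1}\asymp n^{-1+1/(2\alpha)}$. By Lemma C.1, a candidate with $\lambda\asymp1/n$ has risk $\widetilde O(1/n_{\rm eff})$.

Let $\ell=\ell_{\tilde\lambda}$, $m=\ell^{s-d/2}$ and $\mathcal K=\{k\in\mathbb Z^d:1\le|2\pi\ell k|\le2\}$. Take
$$f^*(x)=\ell^{s+d/2}\sum_{k\in\mathcal K}e^{2\pi ik\cdot x}.$$
Then $\|f^*\|_{\mathcal F}\asymp1$, and $\|f^*\|_\infty+\|\tilde\lambda Af^*\|_\infty\le Cm$. For $\lambda\in[\tilde\lambda/2,\tilde\lambda]$, Lemma E.2(a) gives $B(0)=m_\lambda+o(m)$, where
$$m_\lambda=\ell^{s+d/2}\sum_{k\in\mathcal K}\frac{\lambda A_k}{W(0)+\lambda A_k}\asymp m,\qquad\tfrac12m_{\tilde\lambda}\le m_\lambda\le m_{\tilde\lambda}.$$
Also $h_\lambda\asymp m^2n^{\kappa-1}$, so $\|Z\|_\infty=o(m)$ w.o.p. Lemma C.1(c) yields
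$$\tilde f(0)-f^*(0)=-m_{\tilde\lambda}+o(m),\qquad g_\lambda(0)=-m_\lambda+o(m).$$

Thus some candidate has its value at $0$ within $(\frac12+o(1))m_{\tilde\lambda}$ of $\tilde f(0)$. The selection criterion is a convex function of that value. It is minimized at $\tilde f(0)$, and its second derivative is $a''(0)+o(1)$ within distance $O(m)$ of that point. The selected value therefore also lies within $(\frac12+o(1))m_{\tilde\lambda}$ of $\tilde f(0)$. Hence
$$\mathcal R(\hat f)\ge cm^2=c\,n^{-\kappa(1-1/(2\alpha))},$$
which exceeds $1/n_{\rm eff}$ by a power of $n$. ∎

### B.4 Proof of Proposition 3

For the imputer, use Appendices A and E with the weight $v$ replaced by $1$ and with $\lambda=1/n$. The normal equations give $\tilde y-\mu=Z-B$, where $B$ is defined with $\mu$ in place of $f^*$. Since $\|\mu\|_{\mathcal F}\le C$, we have $\|B\|_n\le Cn^{-1/2}$. The proof of Lemma C.1(a) shows that $\|\tilde y\|_\infty\le C$ w.o.p.

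Lemma E.2(b) and the definition of $n_{\rm eff}$ give $\|f\|_Q^2\le C(n/n_{\rm eff})\|f\|_n^2$. Consequently $\|B\|_Q^2\le C/n_{\rm eff}$. The same lemma gives
$$\langle g,T\phi\rangle_Q^2\le\frac{C\|g\|_Q^2}{n_{\rm eff}}\sum_i\phi_i^2\quad\text{for all }\phi\in\mathbb R^n .$$
On a regular design, the linear form $\langle g,Z\rangle_Q$ in the noise thus has variance at most $C\|g\|_Q^2/n_{\rm eff}$.

The candidates are bounded by Lemma 1. Arguing as for (7), with probability tending to one,
$$|\widehat{\mathcal R}_\lambda-\mathcal R(\hat f_\lambda)|\le\widetilde O(n_{\rm eff}^{-1/2})\|g_\lambda\|_Q\le\tfrac13\mathcal R(\hat f_\lambda)+\widetilde O(1/n_{\rm eff})$$
for all $\lambda\in\Lambda$. Comparing the selected candidate with the best one proves the claim. ∎

## C Analysis of the estimator

**Lemma C.1 (Uniform linearization).** *Let $\lambda$ be admissible. Conditionally on a regular design, the following hold w.o.p.*

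*(a) $\|Z\|_\infty=\widetilde O(\sqrt h)$ and $\|B\|_\infty\le C\ell^{s-d/2}$.*

*(b) $\Delta=Z-TN(\Delta)$, and $\|\Delta-Z\|_\infty+\|\Delta-Z\|_n=\widetilde O(h)$.*

*(c) $\|g_\lambda-Z+B\|_\infty\le C\|Z-B\|_\infty^2$.*

*(d) $\|g_\lambda-\Delta\|_n\le C\sqrt\lambda$.*

*Proof.* (a) By Lemma E.2 and (3), the weights $G(x,x_i)/n$ are $O(h)$ and their squares sum to $O(h)$. Bernstein's inequality gives $|Z(x)|\le\sqrt h\log n$ w.o.p., simultaneously on any net of polynomial size. By (4) and the Hölder embedding, a fine enough such net controls the supremum. For the bias, $|B(x)|\le R\sqrt{\lambda G(x,x)}\le C\ell^{s-d/2}$.

(b,c) Testing against $G(x,\cdot)$ shows that the two score equations are equivalent to
$$\Delta=Z-TN(\Delta),\qquad g_\lambda=Z-B-TN(g_\lambda).$$
The operator $T$ is bounded in the supremum norm. On a ball of radius $t\le1$ in that norm, $N$ is $Ct$-Lipschitz, and $N(0)=0$.

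For $\phi\in\{Z,Z-B\}$ we have $\|\phi\|_\infty=o(1)$. So $u\mapsto\phi-TN(u)$ is a contraction of the ball of radius $2\|\phi\|_\infty$ in $C(\mathbb T)$. Its fixed point lies in $\mathcal F$, and by strict convexity it is the error of the corresponding minimizer. The claimed bounds follow from $|N(u)|\le Cu^2$ and Lemma E.2(b).

(d) Subtract the score equations and test against $u=\hat f_\lambda-\bar f$. Both fits are bounded, so $c\|u\|_n^2\le-\lambda\langle f^*,u\rangle_{\mathcal F}\le R\sqrt\lambda\,\|u\|_n$. ∎

**Proof of Lemma 1.** Let $\xi\in\mathcal F$ represent the functional $u\mapsto n^{-1}\sum_i\varepsilon_iu(x_i)$. Then $\mathbb E\|\xi\|_{\mathcal F}^2\le C/n$. The score equation and the monotonicity of $a'$ give $\|g_\lambda\|_{\mathcal F}\le R+\|\xi\|_{\mathcal F}/\lambda$. With probability tending to one, this is at most $R+1$ for all $\lambda>n^{-1/4}$. Such penalties also have $h_\lambda\le r_n$, so the lemma holds for them.

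The remaining grid points are admissible. Fix one and condition on a regular design. Both $\|Z\|_n^2$ and $\|Z\|_Q^2$ have the form $n^{-2}\sum_{i,j}M_{ij}\varepsilon_i\varepsilon_j$, with
$$M_{ij}=G(x_i,x_j)\qquad\text{and}\qquad M_{ij}=\int G(x,x_i)G(x,x_j)\,Q(dx),$$
respectively. In either case $|M_{ij}|\le C\Theta(x_i-x_j)$. By Lemmas E.2 and E.3, both means are of exact order $h$. Both variances are at most $Cn^{-4}\sum_{i,j}M_{ij}^2\le Ch^2\ell^d$.

Thus $\|Z\|_n^2\asymp\|Z\|_Q^2\asymp h$ with probability $1-O(\ell^d)$. Since $\ell$ is polynomially small, we can take a union bound over the grid. Lemmas C.1 and E.2(b) now give $\|g_\lambda\|_\infty=o(1)$ and
$$\sqrt\lambda\,\|g_\lambda\|_{\mathcal F}+\|g_\lambda\|_Q\le C(\sqrt h+\sqrt\lambda),\qquad\|g_\lambda\|_Q\ge c\sqrt h-C\sqrt\lambda .$$
The last inequality proves the third claim when $\lambda\le r_n$. When $\lambda>r_n$, that claim follows from $h_\lambda\le r_n$. ∎

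## D Proof of Theorem 2

Write $\lambda=\tilde\lambda$, and let $[\cdot]$ denote clipping to $[-1,1]$. Define
$$D=a'(f^*+[\Delta])-\mu,\qquad b=\mathbb ED,\qquad\zeta=D-b,\qquad\rho=\tilde y-\mu-D .$$
The clipping is inactive w.o.p. Part (c) therefore follows from Lemmas C.1(d) and E.2(b). In Steps 1–3 we condition on a regular design.

### Step 1: The bias of order $h$ cancels

By Lemma C.1(b), w.o.p.,
$$D=vZ+(I-vT)N(\Delta),\qquad N(\Delta)=\tfrac12\gamma Z^2+\widetilde O(h^{3/2}).$$
Lemma E.3 gives $\mathbb E[\frac12\gamma Z^2\mid X]=h\phi+o(h)$, where $\phi(z)=\frac12\gamma(z)\,\mathcal C_{W(z)}(0)$ is equicontinuous. The same lemma and (5) give $vT\phi=\phi+o(1)$. Therefore
$$\|\mathbb E[D\mid X]\|_\infty=o(h). \tag{9}$$
Averaging over the design proves $\|b\|_\infty=o(h)$.

### Step 2: An exact formula for one additional observation

Fix $x\in\mathbb T$ and draw an independent response $y=\mu(x)+\varepsilon$ at $x$. Add its loss, with weight $1/n$, to the objective defining $\bar f$. Call the resulting quantities $\bar f^+$, $\Delta^+$ and $D^+$.

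The error $\Delta^+$ is the fixed point of
$$u\longmapsto Z-TN(u)+\tfrac1nG(\cdot,x)\{\varepsilon-v(x)u(x)-N(u)(x)\}.$$
On the unit ball of $C(\mathbb T)$, the added term is $\widetilde O(h)$ w.o.p. and is $O(h)$-Lipschitz. The contraction argument of Lemma C.1 thus gives $\|\Delta^+\|_\infty=\widetilde O(\sqrt h)$ w.o.p. We work on this event and on that of Lemma C.1.

Set
$$\delta=\bar f^+-\bar f,\qquad\omega=\int_0^1a''(\bar f+t\delta)\,dt,\qquad U=D^+(x)-D(x).$$
Then $U=\omega(x)\delta(x)$ and $\|\omega-v\|_\infty=\widetilde O(\sqrt h)$. Subtracting the two score equations gives
$$\delta(z)=\tfrac1nG_\omega(z,x)\{\varepsilon-D(x)-U\}. \tag{10}$$
By Lemma E.2(c),
$$|\delta(z)|\le\widetilde O(1/n)\,\Theta(z-x),\qquad\delta(z)=\tfrac\varepsilon nG(z,x)+\widetilde O(h^{3/2}). \tag{11}$$

Define $\mathcal H[\omega]=\omega(x)G_\omega(x,x)/n$ and $H=\mathcal H[\omega]$. Evaluating (10) at $z=x$ and solving for $U$ yields
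$$U=\frac H{1+H}\{\varepsilon-D(x)\}. \tag{12}$$

### Step 3: The mean of the update

Introduce the linear functional
$$L\phi=\frac1n\Big\{G(x,x)\phi(x)-v(x)\int G(x,z)^2\phi(z)\,P_n(dz)\Big\}.$$
It satisfies $|L\phi|\le Ch\|\phi\|_\infty$. If $\omega_1,\omega_2$ are uniformly within $\eta=o(1)$ of $v$, Lemma E.2(c) gives
$$\mathcal H[\omega_1]-\mathcal H[\omega_2]=L(\omega_1-\omega_2)+O\big(h\eta\|\omega_1-\omega_2\|_\infty\big). \tag{13}$$

Let $\bar\omega=a''(\bar f)$, $\bar H=\mathcal H[\bar\omega]$ and $H_0=\mathcal H[v]$. The variable $\bar H$ is independent of the new noise $\varepsilon$, and $H_0=O(h)$ depends only on the design. Taylor's formula gives
$$\bar\omega-v=\gamma Z+\widetilde O(h),\qquad\omega-\bar\omega=\tfrac12\gamma\delta+\widetilde O(h^{3/2}).$$
Inserting these into (13) and using (11), we obtain
$$\bar H=H_0+L(\gamma Z)+\widetilde O(h^2),\qquad H=\bar H+\frac\varepsilon{2n}L\big(\gamma\,G(x,\cdot)\big)+\widetilde O(h^{5/2}).$$

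In particular, $H-\bar H=\widetilde O(h^2)$ and $L(\gamma Z)=\widetilde O(h^{3/2})$. Also $D(x)=v(x)Z(x)+\widetilde O(h)$. Equation (12) becomes
$$U=\frac{\bar H}{1+\bar H}\,\varepsilon-H_0D(x)+\frac{\varepsilon^2}{2n}L\big(\gamma\,G(x,\cdot)\big)-v(x)Z(x)L(\gamma Z)+\widetilde O(h^{5/2}).$$
The first term has mean zero. The second has mean $o(h^2)$ by (9). Since $\mathbb E\varepsilon^2=v(x)$,
$$\mathbb E[U\mid X]=v(x)\,L\Big(\gamma\Big\{\frac{G(x,\cdot)}{2n}-S(x,\cdot)\Big\}\Big)+o(h^2).$$

Put $w=W(x)$ and $\Phi=\frac12\mathcal G_w-\mathcal C_w$. By Lemmas E.2 and E.3, the function in braces equals $h\,\Phi((x-\cdot)/\ell)+o(h)$. Applying (16) with $j=2$ gives
$$\mathbb E[U\mid X]=h^2v(x)\gamma(x)\Big\{\mathcal G_w(0)\Phi(0)-w\int\mathcal G_w^2\Phi\Big\}+o(h^2).$$
By (6) and then (5), the expression in braces is
$$\Big(\frac1{2\alpha}-\frac12\Big)\mathcal G_w(0)^2+\Big(\frac12-\frac1{3\alpha}\Big)w\int\mathcal G_w^3=c_{s,d}\,w^{1/\alpha-2}.$$
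Average over the design and recall (2). Uniformly in $x$,
$$\mathbb ED^+(x)=b(x)-h^2\beta(x)+o(h^2). \tag{14}$$

### Step 4: The score equation

Now draw the additional covariate $x=x_{n+1}$ from $P$. Then $\bar f^+$ is the centered fit on $n+1$ i.i.d. observations, with penalty $\lambda n/(n+1)$. With overwhelming probability, for all $u\in\mathcal F$,
$$\frac1n\sum_{i=1}^{n+1}u(x_i)\{D^+(x_i)-\varepsilon_i\}=-\lambda\langle\Delta^+,u\rangle_{\mathcal F}.$$

Apply Lemma C.1(b) to the enlarged sample. Its noise term $Z^+$ has mean zero, and $\sqrt\lambda\,\|\Delta^+-Z^+\|_{\mathcal F}=\widetilde O(h)$ w.o.p. The right side above thus has expectation $\widetilde O(h\sqrt\lambda)\|u\|_{\mathcal F}$.

By exchangeability and (14), the left side has expectation
$$\frac{n+1}n\int u\,\{b-h^2\beta+o(h^2)\}\,dP .$$
Take $u=gq/p$, for which $\|u\|_{\mathcal F}\le C\|g\|_{\mathcal F}$. This proves part (a).

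### Step 5: The variance

Replacing one observation amounts to adding one and then deleting one. The Efron–Stein inequality and exchangeability therefore give
$$\operatorname{Var}\langle g,D\rangle_Q\le2n\,\mathbb E\langle g,D^+-D\rangle_Q^2 .$$
By (11) and the boundedness of $D$ and $D^+$, the right side is at most
$$\widetilde O(1/n)\int(\Theta*|gq|)^2\,dP+O(1/n)\|g\|_Q^2 .$$
Young's convolution inequality bounds the integral by $C\|g\|_Q^2$. This proves part (b). ∎

## E Useful lemmas

For a constant $w$ in a compact subset of $(0,\infty)$, let
$$\Gamma_w(z)=\sum_k\frac{e^{2\pi ik\cdot z}}{w+\lambda A_k}.$$
Then $\Gamma_w(x-x')$ is the reproducing kernel for the inner product $\lambda\langle f,g\rangle_{\mathcal F}+w\int fg$.

**Lemma E.1 (Constant weight).** *Uniformly in $w$ and $z$,*
$$|\Gamma_w(z)|\le C\,\Theta(z)(1+|z|/\ell)^{-1/2},\qquad\Gamma_w(z)=\ell^{-d}\mathcal G_w(z/\ell)+o(1)\Theta(z).$$
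*If $|z-z'|\le\sqrt d\,\ell/\log n$, then $|\Gamma_w(z)-\Gamma_w(z')|\le o(1)\Theta(z)$.*

*Proof.* Let $\sigma(\xi)=\{w+(\ell^2+|\xi|^2)^s\}^{-1}$. Uniformly in $\ell\in(0,1]$, its derivatives of order $j\le d+1$ are $O(1+|\xi|^{2s-j})$ for $|\xi|\le1$ and $O(|\xi|^{-2s})$ for $|\xi|>1$. These bounds are integrable because $2s>d$. Hence the inverse Fourier transform satisfies $|\check\sigma(u)|\le C(1+|u|)^{-d-1}$.

By dominated convergence, the functions $\check\sigma$ are equicontinuous and converge uniformly to $\mathcal G_w$ as $\ell\to0$. In particular, $\mathcal G_w$ obeys the same decay bound.

Poisson summation gives $\Gamma_w(z)=\ell^{-d}\sum_{j\in\mathbb Z^d}\check\sigma((z+j)/\ell)$. The terms with $j\ne0$ total $O(\ell)$, which proves the first bound. For the other two claims, use uniform convergence and equicontinuity on $|z|\le M\ell$, use the decay bounds elsewhere, and let $M\to\infty$. ∎

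**Lemma E.2 (Equivalent kernel).** *On a regular design, the following hold.*

*(a) We have $|G(x,x')|\le C\Theta(x-x')$ and $G(x,x')=\Gamma_{W(x')}(x-x')+o(1)\Theta(x-x')$. By symmetry, $W(x')$ may be replaced by $W(x)$.*

*(b) We have $\int f^2\le C\|f\|_n^2$ for $f\in\mathcal F$, and $\|T\phi\|_n^2\le Cn^{-1}\sum_i\phi_i^2$.*

*(c) For positive weights $\omega_1,\omega_2$,*
$$G_{\omega_1}(x,x')-G_{\omega_2}(x,x')=-\int G_{\omega_1}(x,z)G_{\omega_2}(z,x')(\omega_1-\omega_2)(z)\,P_n(dz).$$
*If $\eta=\|\omega-v\|_\infty$ is small enough, then $|G_\omega(x,x')-G(x,x')|\le C\eta\,\Theta(x-x')$.*

*Proof.* (a) Evaluate the inner product of $G(x,\cdot)$ and $\Gamma_w(\cdot-x')$ using each of the two reproducing properties. This gives
$$G(x,x')=\Gamma_w(x-x')-\int G(x,z)\,\Gamma_w(z-x')\,\{v(z)P_n(dz)-w\,dz\}. \tag{15}$$
Let $M=\sup_{x,x'}|G(x,x')|/\Theta(x-x')$, which is finite. Taking $w=1$ in (15), Lemma E.1 and (3) show that, for $z,z'$ in the same cube,
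$$|G(x,z)-G(x,z')|\le o(1)(1+M)\,\Theta(x-z).$$

Now take $w=W(x')$. Split the measure in (15) as $v\,d(P_n-P)+\{W(z)-W(x')\}\,dz$, and put $\Psi(z)=(1+M)\Theta(x-z)\Theta(z-x')$.

For the first part, the function $G(x,z)\Gamma_w(z-x')v(z)$ is $O(\Psi)$, and its oscillation on each cube is $o(1)\Psi$. By regularity, its integral against $P_n-P$ is $o(1)\int\Psi$.

For the second part, the first bound of Lemma E.1 and the equicontinuity of $W$ give
$$|\Gamma_w(z-x')|\,|W(z)-W(x')|\le o(1)\Theta(z-x').$$
So this part is also $o(1)\int\Psi$. By (3),
$$|G(x,x')-\Gamma_{W(x')}(x-x')|\le o(1)(1+M)\,\Theta(x-x').$$
Hence $M\le C+o(1)(1+M)$. This gives $M\le C$ and proves (a).

(b) For $\phi\in L^2(\mathbb T)$, the functional $f\mapsto\int f\phi$ has squared norm $\iint G(x,z)\phi(x)\phi(z)\,dx\,dz$ with respect to $\|\cdot\|_n$. By (a) and Young's convolution inequality, this is at most $C\int\phi^2$. Duality gives the first claim. The second follows from $\|T\phi\|_n^2=n^{-1}\sum_i\phi_i\,T\phi(x_i)$, Cauchy–Schwarz and $v\ge c$.

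(c) The identity is proved in the same way as (15). Apply it with $\omega_1=\omega$ and $\omega_2=v$. By (a) and (3), the finite number $M_\omega=\sup|G_\omega(x,x')|/\Theta(x-x')$ satisfies $M_\omega\le C+C\eta M_\omega$. So $M_\omega\le C$ for small $\eta$. A second use of the identity gives the stated bound. ∎

**Lemma E.3 (Local integrals).** *Let the design be regular, and put $w=W(x)$. Let $\phi$ and $\Phi$ range over bounded, uniformly equicontinuous families on $\mathbb T$ and $\mathbb R^d$, respectively. For $j\in\{1,2\}$,*
$$\ell^{d(j-1)}\int G(x,z)^j\,\Phi\Big(\frac{x-z}\ell\Big)\phi(z)\,P_n(dz)=p(x)\phi(x)\int\mathcal G_w^j\,\Phi+o(1). \tag{16}$$
*The same holds with $P_n$ replaced by Lebesgue measure and the factor $p(x)$ omitted. Moreover,*
$$S(x,x')=h\,\mathcal C_w\big((x-x')/\ell\big)+o(h).$$

*Proof.* By Lemmas E.1 and E.2(a), replacing $G(x,z)$ by $\ell^{-d}\mathcal G_w((x-z)/\ell)$ in (16) costs $o(1)$. By (3), the region $|x-z|>M\ell$ contributes $O(M^{-1/2})$. On the remaining region, rescale by $u=(x-z)/\ell$. Regularity turns the integral into a Riemann sum of mesh $O(1/\log n)$, with an equicontinuous integrand. Letting $n\to\infty$ and then $M\to\infty$ proves (16). The Lebesgue version is proved in the same way.

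For $S$, suppose first that $|x-x'|>\sqrt\ell$. Then both sides are $o(h)$, because $|S(x,x')|\le C\Theta(x-x')/n$ and $\mathcal C_w$ vanishes at infinity.

Otherwise $W(x')=w+o(1)$. For $|x-z|\le1/4$ we then have
$$\ell^dG(x',z)=\Phi\Big(\frac{x-z}\ell\Big)+o(1),\qquad\Phi(u)=\mathcal G_w\Big(u+\frac{x'-x}\ell\Big).$$
The region $|x-z|>1/4$ is negligible by (3). Applying (16) with $j=1$ and $\phi=v$ completes the proof. ∎
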